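# Linear Gradient Tracking under Relative Link Errors Needs Anchors, and Exactly $2t+2$ Vectors to Survive $t$ Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimization over directed networks whose links make errors proportional to the size of the transmitted vector. The robust gradient tracking method R-Push-Pull is known to tolerate noise of bounded variance. We show that under unbiased relative noise its expected error tends to infinity, for all parameters and every noise level. With Gaussian noise in dimension three or more, it diverges exponentially with probability one. We then introduce an anchored method (A-Push-Pull) that converges linearly with exact links and tolerates all small relative errors, biased or not. One modified agent suffices. With $2t+2$ transmitted vectors, the guarantee survives the departure of any $t$ agents from a weight-balanced network. This number is optimal among linear methods with constant coefficients and arbitrary memory.

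## I. Introduction

Let $n\ge2$ agents on a directed network cooperate to solve

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ has access to $f_i$. For smooth and strongly convex costs, gradient tracking methods such as DIGing [1] and Push-Pull/AB [2], [3] converge linearly. They rely on a conservation law that link noise destroys. Pu [4] removed this weakness by transmitting cumulative gradients. The resulting method, R-Push-Pull, has bounded mean-square error when the noise has bounded variance.

Many errors, however, grow with the message. This is the case for an analog link with a fixed signal-to-noise ratio, for floating-point rounding, and for norm-scaled quantizers [5]. Their variance is bounded only if the messages are. We therefore ask: *is R-Push-Pull robust to relative errors, and if not, what does such robustness cost?*

Later methods [6]–[8] use vanishing gains to converge exactly under prescribed bounds on the noise variance. Compressed Push-Pull [9] converges linearly under relative compression errors, but each sender must know the error it makes. With constant gains, the Wang–Elia method is input-to-state stable with respect to a set of optimal equilibria [10]. That set is unbounded, so the result does not bound the messages. Self-healing methods recover from any initial state, and with two transmitted variables their states can stay bounded when the links are exact [11], [12].

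The closest negative results concern agents with common dynamics. The work [13] derives the poles that an exact method with identical agents must have, and [14] shows that diffusively coupled agents sharing an unstable pole cannot be internally stabilized. Neither determines what agents with different roles can achieve. Heavy tails in averaging over fading links were found in [15], where they appear once part of the system loses mean-square stability. The divergence established here has no noise threshold.

### A. Main Contribution

First, we show that R-Push-Pull fails at every level of relative noise. For small stepsizes and weak Gaussian noise, the $q$-th moment of its error is bounded exactly when $q<2-p$ (Theorem 1).

Second, we construct A-Push-Pull, which keeps exact linear convergence and bounds all states and messages under relative errors (Theorem 2). Its simplest form changes one line at one agent. Its general form shares that agent's role among $2t+1$ agents, any $t$ of which may leave.

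Finally, we prove that this structure is forced. Every robust linear method assigns integer votes to the agents, and a proper subgroup can be stable only if it holds a strict majority (Theorem 3). Consequently, tolerating $t$ departures takes exactly $2t+2$ vectors per iteration.

Weighted voting is a classical design for replicated data [16]. Here it appears as a necessary condition. Our construction borrows the familiar idea of grounding one node, and the duality of Reed–Solomon codes [17].

### B. Notation

Local vectors are rows. We stack them as $\mathbf x,\mathbf s\in\mathbb R^{n\times p}$, and $\nabla F(\mathbf x)$ has rows $\nabla f_i(x_i)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is spectral, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The averaging matrix of the appropriate size is $\mathbf J$. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on the errors before iteration $k$. Positive constants $c,K$ may change between occurrences.

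### C. Organization

Section II states the models, and Section III presents the method. Section IV contains the three theorems. Section V works out an example, and Section VI concludes.

## II. Problem Formulation

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $x^*$ solve (1), and put $H=\|x^*\|+\|\nabla F(\mathbf 1x^*)\|$.

**Assumption 2.** The matrix $\mathbf R$ is row-stochastic and $\mathbf C$ is column-stochastic. Both have positive diagonals and strongly connected graphs.

Let $u,v>0$ satisfy $u^\top\mathbf R=u^\top$, $\mathbf Cv=v$ and $u^\top\mathbf 1=v^\top\mathbf 1=n$. For $\alpha>0$ and $\gamma,\eta\in(0,1]$, R-Push-Pull [4] is

$$\begin{aligned}
\mathbf y_k&=\gamma(\mathbf C\mathbf s_k+\boldsymbol\epsilon_k-\mathbf s_k)+\nabla F(\mathbf x_k),\\
\mathbf s_{k+1}&=\mathbf s_k+\mathbf y_k,\\
\mathbf x_{k+1}&=(1-\eta)\mathbf x_k+\eta(\mathbf R\mathbf x_k+\boldsymbol\xi_k)-\alpha\mathbf y_k,
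\end{aligned}\tag{2}$$

where $\boldsymbol\epsilon_k,\boldsymbol\xi_k$ collect the link errors at each receiver. Initial states are deterministic.

**Assumption 3 (relative noise).** Each term $z=R_{ij}x_{j,k}$ or $z=C_{ij}s_{j,k}$ with $i\ne j$ is delivered as $z+\nu$. Given the past, the errors $\nu$ are independent, and for some $\omega,\omega'>0$,

$$\mathbb E_k\nu=0,\qquad \mathbb E_k\|\nu\|^2\le\omega^2\|z\|^2,\qquad \mathbb E_k\|\nu\|\ge\omega'\|z\|.$$

Examples are unbiased random sparsification and the *Gaussian case* $\nu\sim N(0,\omega^2\|z\|^2\mathbf I/p)$. The last inequality excludes quantizers that are exact in some directions. Only Theorem 1 uses this assumption.

For the lower bound we test methods on $f_i(x)=\frac12(x-\beta_i)^2$ with $p=1$. A *linear method with $m$ channels* is one that, on these costs, takes the form

$$w_{i,k+1}=\mathcal L_i(w_{i,k},r_{i,k}),\qquad (z_{i,k},x_{i,k})=\mathcal O_iw_{i,k}.\tag{3}$$

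The state $w_{i,k}$ has any finite dimension, and $w_{i,0}$ is linear in $\beta_i$, so it can store $\beta_i$. The linear maps $\mathcal L_i,\mathcal O_i$ may differ between agents. Agent $i$ transmits $z_{i,k}\in\mathbb R^m$ and receives $r_{i,k}\in\mathbb R^m$.

A *network* on a nonempty group $S\subseteq\{1,\dots,n\}$ is a tuple $W=(W^1,\dots,W^m)$ of doubly stochastic matrices indexed by $S$. On channel $h$,

$$r^h_k=W^hz^h_k+e^h_k,$$

where $e_k$ is the link error. As in (2), each transmitted vector has its own mixing matrix. The maps in (3) do not depend on $S$ or $W$. DIGing, Push-Pull and R-Push-Pull are linear methods with $m=2$.

Fix $\tau\in(0,1)$, and call a network *admissible* if $\|W^h-\mathbf J\|_2\le\tau$ for all $h$.

**Definition 1.** On a given network, a linear method is

- *exact* if, without errors, $x_{i,k}\to\bar\beta:=|S|^{-1}\sum_{j\in S}\beta_j$ for all $i\in S$ and all $\beta$;
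- *stable* if messages and estimates are bounded for every $\beta$ and every constant error;
- *robust* if it is exact and stable.

It is *$t$-tolerant* if it is robust on every admissible network of every group with $|S|\ge n-t$.

Stability is necessary even if one cares only about the estimates, as the next lemma shows. Write $j\to i$ if $j\ne i$ and some $W^h_{ij}>0$.

**Lemma 1.** Let a linear method be exact on a network with $|S|\ge2$. Suppose that, given the past, the errors $e_{i,k}$ are independent and centered, with covariance $(\sigma^2+\omega^2\sum_{j\to i}\|z_{j,k}\|^2)\mathbf I$, where $\sigma,\omega>0$. If $\sup_k\mathbb E\|\mathbf x_k\|^2<\infty$ for every $\beta$, then the method is stable on that network.

All lemmas are proved in Appendix A.

## III. An Anchored Gradient Tracking Method

Let $n\ge2t+1$, and call agents $1,\dots,2t+1$ *anchors*. As $\pi$ ranges over real polynomials of degree less than $t$, the vectors

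$$\big(\pi(j)\big)_{j=0}^{2t}\qquad\text{and}\qquad\Big((-1)^j\tbinom{2t}{j}\pi(j)\Big)_{j=0}^{2t}$$

fill two $t$-dimensional subspaces. These are orthogonal, because the $2t$-th finite difference annihilates polynomials of degree below $2t$.

Let the columns of $\mathbf A$ and $\mathbf B$ be orthonormal bases of the two subspaces. Complete them to an orthogonal matrix $[o,\mathbf A,\mathbf B]$, and denote its $i$-th row by $(o_i,a_i,b_i)$. For agents that are not anchors, set $(o_i,a_i,b_i)=0$.

> **Algorithm 1: Anchored Push-Pull**
>
> Choose $\alpha,\delta,\kappa>0$ and $\gamma,\eta\in(0,1]$. Agent $i$ starts from arbitrary $x_i,s_i\in\mathbb R^{1\times p}$ and $P_i,Q_i\in\mathbb R^{t\times p}$.
>
> In each iteration it receives noisy mixtures $\tilde x_i,\tilde s_i,\tilde P_i,\tilde Q_i$ and computes
>
> $$\begin{aligned}
> y_i&=\gamma(\tilde s_i-s_i)+\nabla f_i(x_i),&\quad \ell_i&=o_is_i+a_iP_i+b_iQ_i,\\
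> x_i^+&=(1-\eta)x_i+\eta\tilde x_i-\alpha y_i,& s_i^+&=s_i+y_i-\kappa o_i\ell_i,\\
> P_i^+&=\tilde P_i-\kappa a_i^\top\ell_i,& Q_i^+&=\tilde Q_i-\kappa b_i^\top(\ell_i-\delta a_iP_i).
> \end{aligned}$$

Here $\tilde{\mathbf x}=\mathbf R\mathbf x+\boldsymbol\xi$ and $\tilde{\mathbf s}=\mathbf C\mathbf s+\boldsymbol\epsilon$. Each of the $2t$ rows of $(P_i,Q_i)$ is mixed, with errors, by its own doubly stochastic matrix. Thus $m=2t+2$. We write $Z_k$ for the whole state and $e_k$ for all errors at iteration $k$.

### A. Algorithm Development

The weakness of (2) is visible in the quantity

$$g(\mathbf x,\mathbf s):=\frac{u^\top(\mathbf x+\alpha\mathbf s)}{\alpha u^\top v},\qquad\text{which satisfies}\qquad g_{k+1}=g_k+\frac{\eta\,u^\top\boldsymbol\xi_k}{\alpha u^\top v}.\tag{4}$$

Nothing restores $g_k$, so noise moves $\mathbf s_k$ along $v$. With noise of bounded variance this is harmless, since $(\mathbf C-\mathbf I)v=0$. With relative noise, a larger $\mathbf s_k$ produces a larger $\boldsymbol\epsilon_k$. This enlarges $\mathbf x_{k+1}$ and hence $\boldsymbol\xi_{k+1}$, which moves $g$ further.

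For $t=0$ we take $o_1=1$, and Algorithm 1 only subtracts $\kappa s_1$ from agent 1's update of $s_1$. This causes no bias, because exactly one shift along $v$ makes $s_1=0$. Giving a second agent the same rule generally does cause bias, since one shift cannot annihilate two rows of $\mathbf s$.

The variables $P,Q$ supply $2t$ more shifts, so that all $2t+1$ leaks $\ell_i$ can vanish together. The terms $b_i^\top a_i$ sum to $\mathbf B^\top\mathbf A=0$ when all anchors are present. When some leave, the uncancelled terms restore the shifts that the missing anchors controlled. No agent has to detect a departure.

## IV. Convergence Analysis

### A. Preliminary Analysis

Since $\mathbf 1^\top\nabla F(\mathbf 1x^*)=0$, there is a unique $\mathbf s^\circ$ with $\gamma(\mathbf I-\mathbf C)\mathbf s^\circ=\nabla F(\mathbf 1x^*)$ and $g(\mathbf 1x^*,\mathbf s^\circ)=0$. It satisfies $\|\mathbf s^\circ\|\le KH$. The next lemma puts the standard analysis of [2]–[4] in the form we need.

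**Lemma 2.** Under Assumptions 1–2, for every sufficiently small $\alpha$ there are $\rho<1$ and a Lipschitz function $V(\mathbf x,\mathbf s)\ge0$ with the following properties. It vanishes at all points $(\mathbf 1x^*,\mathbf s^\circ+vg)$, one noiseless step of (2) gives $V^+\le\rho V$, and

$$\|\mathbf x-\mathbf 1x^*\|+\|\mathbf s-\mathbf s^\circ-v\,g(\mathbf x,\mathbf s)\|\le KV(\mathbf x,\mathbf s).\tag{5}$$

The same holds, with uniform constants and $u=v=\mathbf 1$, for all admissible pairs $(\mathbf R,\mathbf C)$ on at most $n$ agents.

Let $\mathbf E$ be the diagonal zero-one matrix of order $2t+1$ that marks the absent anchors.

**Lemma 3.** Suppose at most $t$ anchors are absent. Then $\mathbf I-\mathbf E+\mathbf E\mathbf A\mathbf A^\top$ is invertible. For sufficiently small $\delta>0$, all eigenvalues of

$$\mathbf M=\mathbf I-\mathbf E+\delta\,\mathbf B\mathbf B^\top\mathbf E\mathbf A\mathbf A^\top$$

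have positive real part.

### B. Main Results

**Theorem 1.** Suppose Assumptions 1–3 hold and $\nabla F(\mathbf 0)\ne0$. Run R-Push-Pull from any initial state, with any $\alpha>0$ and $\gamma,\eta\in(0,1]$. Let $\Delta_k=\|\mathbf x_k-\mathbf 1x^*\|$.

(a) $\mathbb E\Delta_k\to\infty$.

(b) In the Gaussian case, $\mathbb E\Delta_k^q$ grows exponentially for every $q>\max\{0,2-p\}$. If $p\ge3$, then $\liminf_k k^{-1}\log\Delta_k>0$ almost surely.

(c) In the Gaussian case with $p=1$, let $0<q<1$ and let $\alpha$ be as in Lemma 2. Then $\sup_k\mathbb E\Delta_k^q<\infty$ for all sufficiently small $\omega$.

*Proof.* See Appendix B. ∎

In particular, the mean-square error grows exponentially under Gaussian relative noise in every dimension. This does not contradict [4], whose bounded-variance hypothesis fails here. The growth exponent given by the proof is of order $\omega^4$, so a short simulation need not reveal it.

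**Theorem 2.** Suppose Assumption 1 holds, and consider either of two settings:

(a) $t=0$, all agents are present, and Assumption 2 holds;

(b) the agents form any admissible network on a group $S$ that lacks at most $t$ anchors, with $x^*$ and $H$ defined by the costs in $S$.

Choose $\alpha,\delta$ sufficiently small, and then $\kappa$ sufficiently small. Algorithm 1 has an error-free fixed point $Z^*$ with $\mathbf x=\mathbf 1x^*$. There are $\omega_0,K>0$ and $\varrho<1$ such that any errors satisfying

$$\|e_k\|_{L^2}\le\sigma+\omega\|Z_k\|_{L^2},\qquad \omega\le\omega_0,\tag{6}$$

give

$$\|Z_k-Z^*\|_{L^2}\le K\varrho^k\|Z_0-Z^*\|+K(\sigma+\omega H).\tag{7}$$

In (b), the parameters and constants are independent of $S$ and of the network.

The errors in (6) may be biased, correlated or adversarial. Since $Z_0$ is arbitrary, (7) also applies from the moment of a departure.

*Proof.* We treat (b) first.

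*Step 1: the fixed point.* For $X\in\mathbb R^{(2t+1)\times p}$, consider the state

$$\mathbf x=\mathbf 1x^*,\quad \mathbf s=\mathbf s^\circ+\mathbf 1o^\top X,\quad P_i=\mathbf A^\top X,\quad Q_i=\mathbf B^\top X+\kappa T_iX.$$

Here $(T_iX)_{i\in S}$ is obtained by applying $(\mathbf I-W^h+\mathbf J)^{-1}$, on each channel of $Q$, to the sources $(\delta b_i^\top a_i\mathbf A^\top X)_{i\in S}$. The linear maps $T_i$ are uniformly bounded. Impose

$$X_i+\kappa b_iT_iX=-o_is_i^\circ\quad(\text{anchor $i$ present}),\qquad a_i\mathbf A^\top X=0\quad(\text{anchor $i$ absent}).$$

At $\kappa=0$, this system has the invertible matrix of Lemma 3. For small $\kappa$ it therefore has a solution with $\|X\|\le KH$.

The first equations say that every $\ell_i$ vanishes. The second, together with $\mathbf B^\top\mathbf A=0$, imply that the sources sum to zero over $S$, so $Q$ is stationary. Also $\mathbf y=0$. Hence this state is a fixed point $Z^*$, and $\|Z^*\|\le KH$.

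*Step 2: two inequalities.* Let $\bar P,\bar Q$ be the averages over $S$ of $P_i-P_i^*$ and $Q_i-Q_i^*$, and let $g^*$ be the value of $g$ at $Z^*$. Define

$$\begin{aligned}
G&=o(g-g^*)+\mathbf A\bar P+\mathbf B\bar Q,\\
U&=V+\|(P_i-P_i^*-\bar P)_i\|+\|(Q_i-Q_i^*-\bar Q)_i\|.
\end{aligned}$$

By Lemma 2, $U+\|G\|$ is equivalent to $\|Z-Z^*\|$. By (5) and orthogonality,

$$\ell_i=G_i+O(U)\ \text{ for present anchors},\qquad P_i-P_i^*=\mathbf A^\top G+O(U).$$

Now average the updates over $S$. The term $\mathbf y$ cancels in $g$, and mixing preserves averages. The vector $o\,o_i+\mathbf Aa_i^\top+\mathbf Bb_i^\top$ is the $i$-th unit vector, and $\sum_{i\in S}b_i^\top a_i=-\mathbf B^\top\mathbf E\mathbf A$. Therefore

$$G^+=\Big(\mathbf I-\frac{\kappa}{|S|}\mathbf M\Big)G+O(\kappa U+\|e\|).\tag{8}$$

By Lemma 3, the equation $\mathbf M^\top Y+Y\mathbf M=\mathbf I$ has a solution $Y\succ0$. In the norm $\|G\|_*^2=\operatorname{tr}(G^\top YG)$, the matrix in (8) contracts by $1-c\kappa$ for small $\kappa$.

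The update of $(\mathbf x,\mathbf s)$ differs from a noiseless step of (2) by $O(\kappa\|\ell\|+\|e\|)$. Mixing contracts the other two terms of $U$ by $\tau$. With $\rho_1=\max\{\rho,\tau\}$ we obtain

$$\begin{aligned}
U^+&\le\rho_1U+K\kappa(U+\|G\|_*)+K\|e\|,\\
\|G^+\|_*&\le(1-c\kappa)\|G\|_*+K\kappa U+K\|e\|.
\end{aligned}\tag{9}$$

The constants do not depend on $\kappa$. They are uniform in $S$, since there are finitely many groups.

*Step 3: conclusion.* With the constants of (9), put $\Phi=U+(2K/c)\|G\|_*$. For small $\kappa$,

$$\Phi^+\le(1-c\kappa/2)\Phi+K'\|e\|.$$

Take $L^2$ norms, and insert (6) and $\|Z\|\le K(\Phi+H)$. For small $\omega_0$ the contraction factor is at most $1-c\kappa/4$. Iterating gives (7).

In setting (a), take $\mathbf s^*=\mathbf s^\circ-vs_1^\circ/v_1$, $U=V$ and $G=g-g^*$. Then $\ell_1=v_1G+O(U)$, so (8) holds with $\mathbf M/|S|$ replaced by $u_1v_1/(u^\top v)>0$. The rest is unchanged. ∎

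### C. A Matching Lower Bound

**Theorem 3.** Suppose a linear method with $m$ channels is robust on all networks of the $n$ agents in a neighborhood of $(\mathbf J,\dots,\mathbf J)$. Then there are integers $d_1,\dots,d_n$, with total $D\ge0$, such that:

(i) agents running the same recursion have the same $d_i$;

(ii) if the method is stable on some network of a proper subgroup $S$, then $\sum_{i\in S}d_i>D/2$;

(iii) if $n>m$, then $1\le D\le m-1$.

*Proof. Step 1: steady states.* For a sequence $(z_k)$, write $\hat z=(1-\zeta)\sum_k\zeta^kz_k$. By (3), $(\hat z_i,\hat x_i)$ is the image of $(\hat r_i,\beta_i)$ under a rational matrix that depends only on agent $i$. Its graph has dimension $m+1$ over $\mathbb R(\zeta)$.

Let $\mathcal B_i$ be the real space of values at $\zeta=1$ of those vectors in the graph that have no pole there. Vectors with independent values are independent over $\mathbb R(\zeta)$, so $\dim\mathcal B_i\le m+1$. Write elements of $\mathcal B_i$ as $(r_i,\beta_i,z_i,x_i)$, and put $\phi_i=z_i-r_i$.

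For a network $W$ on $S$, let $\Lambda_W:\prod_{i\in S}\mathcal B_i\to\mathbb R^{(m+1)|S|}$ return $(e,\beta)$, where

$$e^h=r^h-W^hz^h=(\mathbf I-W^h)z^h-\phi^h.$$

Suppose the method is stable on $W$. For any constant error $e$ and any $\beta$, the transforms $\hat z,\hat x,\hat r$ are rational and bounded on $(0,1)$. Their values at $1$ form a preimage of $(e,\beta)$. So $\Lambda_W$ is onto, and by dimension it is bijective.

If the method is also exact, Abel's theorem shows that the *steady state* $\Lambda_W^{-1}(0,\beta)$ has $\mathbf x=\bar\beta\mathbf 1$. On the given neighborhood, steady states depend continuously on $W$.

*Step 2: their span.* Shrink the neighborhood so that it is open and all weights are positive. Call $h$ a *flow channel* at $W$ if $z^h\notin\operatorname{span}(\mathbf 1)$ in some steady state, and an *agreement channel* otherwise. Being a flow channel persists under small changes of $W$. Fix a network $W$ with the largest number $m'$ of flow channels. All nearby networks then have the same flow channels.

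Let $\mathcal Y\subseteq\prod_{i=1}^n\mathcal B_i$ be defined by

$$z^h\in\operatorname{span}(\mathbf 1),\ \phi^h=0\ \text{ on agreement channels},\qquad \mathbf 1^\top\phi^h=0\ \text{ on flow channels}.$$

It contains the steady states of all networks near $W$. The map $\Lambda_W$ sends it into the space $\mathcal E$ of pairs $(e,\beta)$ with $e^h=0$ on agreement channels and $\mathbf 1^\top e^h=0$ on flow channels.

We claim that the images of those steady states span $\mathcal E$. The steady states of $W$ give all pairs $(0,\beta)$. For a flow channel $h$, choose $\beta$ and $\psi\perp\mathbf 1$ with $\psi^\top z^h\ne0$. Given any $\chi\perp\mathbf 1$, replace $W^h$ by $W^h+\varepsilon\chi\psi^\top$, which is doubly stochastic for small $\varepsilon$.

Let $z'$ be the messages in the new steady state. Its image under $\Lambda_W$ has $e^h=\varepsilon(\psi^\top z'^h)\chi$ and no other error. By continuity the coefficient is nonzero for small $\varepsilon\ne0$. This proves the claim.

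Since $\Lambda_W$ is injective, these steady states span $\mathcal Y$. Hence

$$\dim\mathcal Y=(n-1)m'+n,\qquad \mathbf x=\bar\beta\mathbf 1\ \text{ throughout }\mathcal Y.\tag{10}$$

*Step 3: the votes.* Let $\mathcal K_i\subseteq\mathcal B_i$ be the subspace on which $z_i^h=\phi_i^h=0$ for all agreement channels. Define

$$d_i=m'+1-\dim\mathcal K_i.$$

This gives (i). Let $m_1$ be the rank of the map that sends an element of $\mathcal Y$ to its common values on the agreement channels. Let $m_2\le m'$ be the rank of the map $\sum_i\phi_i$ on $\prod_{i=1}^n\mathcal K_i$. These two maps have the same kernel. So $\dim\mathcal Y-m_1=\sum_i\dim\mathcal K_i-m_2$, and (10) yields

$$D=m_1+m'-m_2\ge m_1\ge0.\tag{11}$$

*Step 4: the majority.* Let the method be stable on a network $W'$ of a proper subgroup $S$, so that $\Lambda_{W'}$ is injective. Write $d(S)=\sum_{i\in S}d_i$.

First restrict $\mathcal Y$ to the agents in $S$ and add $\prod_{i\in S}\mathcal K_i$. On the resulting space, the common-value map has rank $m_1$ and kernel $\prod_{i\in S}\mathcal K_i$. Its dimension is therefore $m_1+|S|(m'+1)-d(S)$. Its image under $\Lambda_{W'}$ has no error on agreement channels, so the image has dimension at most $|S|(m'+1)$. Thus

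$$d(S)\ge m_1.\tag{12}$$

Next consider the elements of $\prod_{i\in S}\mathcal K_i$ with $\sum_{i\in S}\phi_i=0$. They form a space of dimension at least $|S|(m'+1)-d(S)-m_2$. Extended by zero outside $S$, each lies in $\mathcal Y$. An agent outside $S$ then has $x_i=0$, so (10) forces $\sum_{i\in S}\beta_i=0$.

The image under $\Lambda_{W'}$ therefore has data of sum zero, errors of sum zero on each flow channel, and no other errors. Its dimension is at most $(|S|-1)(m'+1)$. Thus

$$d(S)\ge m'+1-m_2.\tag{13}$$

Adding (12) and (13) gives $2d(S)\ge D+1$, which is (ii).

*Step 5: the total.* Let $n>m$. Since $m_1+m'\le m$, (iii) follows from (11) once we show that $m_1,m_2\ge1$.

Suppose $m_2=0$. Then any element of a single $\mathcal K_i$, extended by zero, lies in $\mathcal Y$, and (10) forces $\beta_i=0$. So on $\mathcal Y$ the common values determine $\beta$. But $\beta$ ranges over $\mathbb R^n$ there, which gives the contradiction $m_1\ge n$.

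Suppose $m_1=0$, so that $\mathcal Y\subseteq\prod_i\mathcal K_i$. For each $i$, a steady state with $\beta_i=0$ and $\bar\beta=1$ supplies an element of $\mathcal K_i$ with $\beta_i=0$ and $x_i=1$. The $n$ corresponding vectors $\phi_i\in\mathbb R^m$ satisfy a nontrivial relation $\sum_i\lambda_i\phi_i=0$. Scaling the $i$-th element by $\lambda_i$ gives a point of $\mathcal Y$ with $\beta=0$ and $\mathbf x=\lambda\ne0$, contradicting (10). ∎

**Corollary 1.**

(a) For $n\ge2t+2$, the least number of channels of a $t$-tolerant linear method is exactly $2t+2$.

(b) For $t\ge n/2$, no linear method is $t$-tolerant.

(c) No linear method with identical agents is even $0$-tolerant.

*Proof.* (a) Theorem 2 gives sufficiency. Suppose a $t$-tolerant method has $m\le2t+1<n$. Then $1\le D\le2t$, which is impossible for $t=0$. For $t\ge1$, remove $t$ agents with positive votes, or all such agents if there are fewer. They hold at least $\min\{t,D\}\ge D/2$ votes, so the remaining group violates (ii).

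(b) Two complementary groups cannot both hold a strict majority.

(c) Give all agents the same datum and the same constant error. Each then behaves like a group of one, so singletons are stable. With $d_i=d$, Theorem 3 gives $2d>nd\ge0$, which is impossible for $n\ge2$. ∎

## V. An Example

Take $n=2$, $\mathbf R=\mathbf C=\mathbf J$, $\gamma=\eta=1$ and $f_1=f_2=\frac12(x-1)^2$. Suppose each link attenuates its message by the factor $\lambda=1-\omega\in(0,1)$. Both mixing matrices effectively become $\mathbf R'=\frac12\left(\begin{smallmatrix}1&\lambda\\ \lambda&1\end{smallmatrix}\right)$.

A fixed point of R-Push-Pull has $\mathbf y=0$ and hence $\mathbf R'\mathbf x=\mathbf x$. So $\mathbf x=0$, however small $\omega$ is, although $x^*=1$.

A fixed point of Algorithm 1 with $t=0$ has $y_1=\kappa s_1$ and $y_2=0$. Put $\nu=(1-\lambda^2)/2$. The $x$-updates give $x_2=\lambda x_1$ and $\alpha\kappa s_1=-\nu x_1$. Substituting these into the expression for $y_1+\lambda y_2$ yields

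$$x_1=\frac{1+\lambda}{1+\lambda^2+\nu(\kappa+\nu)/(\alpha\kappa)}=1+O(\omega),$$

in agreement with (7).

## VI. Conclusions

Cumulative gradient tracking moves the drift caused by noise into the messages, and relative errors carry it back to the estimates. One anchor removes the drift without extra communication. For linear methods, distinguished agents are unavoidable, and surviving $t$ departures costs exactly $2t+2$ vectors per iteration.

The lower bound does not cover nonlinear or time-varying rules, methods that treat neighbors individually, or methods that need identical weights on different channels. Our construction for $t\ge1$ assumes balanced weights. Its extension to unbalanced networks, and the best achievable $\omega_0$, remain open.

## Appendix

### A. Proofs of the Supporting Lemmas

*Proof of Lemma 1.* The impulse response from $e_i$ to $\mathbf x$ is nonzero for every $i$. Otherwise we could choose $e_i$ to make $r_i\equiv0$ without changing $\mathbf x$, and $x_i$ would not depend on the other agents' data.

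The errors are martingale differences. So for some lag $l_i$ and every $j\to i$,

$$\mathbb E\|\mathbf x_{k+l_i}\|^2\ge c\,\omega^2\,\mathbb E\|z_{j,k}\|^2.$$

By exactness every agent has an out-neighbor. Hence all messages are bounded in mean square.

The means of the messages and estimates form the error-free trajectory, which is therefore bounded. Their variances dominate $\sigma^2$ times the partial sums of squares of the impulse responses. These responses are thus square-summable and, having rational generating functions, decay exponentially. Constant errors therefore produce bounded responses. ∎

*Proof of Lemma 2.* Put $\mathbf y=\gamma(\mathbf C-\mathbf I)\mathbf s+\nabla F(\mathbf x)$, $\bar x=u^\top\mathbf x/n$ and $\bar y=\mathbf 1^\top\mathbf y/n$. Let $\mathbf R_\eta=(1-\eta)\mathbf I+\eta\mathbf R$, and define $\mathbf C_\gamma$ likewise. A noiseless step gives

$$\mathbf x^+=\mathbf R_\eta\mathbf x-\alpha\mathbf y,\qquad \mathbf y^+=\mathbf C_\gamma\mathbf y+\nabla F(\mathbf x^+)-\nabla F(\mathbf x).$$

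Choose norms in which $\mathbf R_\eta-\mathbf 1u^\top/n$ and $\mathbf C_\gamma-v\mathbf 1^\top/n$ contract by some $\tau'<1$. For admissible pairs the Frobenius norm works uniformly. Set

$$V_1=\|\bar x-x^*\|,\quad V_2=\|\mathbf x-\mathbf 1\bar x\|_R,\quad V_3=\|\mathbf y-v\bar y\|_C,\quad \Sigma=V_1+V_2+V_3.$$

Then $\|\bar y-\nabla f(\bar x)\|\le KV_2$ and $\|\mathbf y\|\le K\Sigma$. A gradient step on $f$ of small length $\alpha u^\top v/n$ contracts by $1-c\alpha$. The triangle inequality gives, with constants independent of $\alpha$,

$$\begin{aligned}
V_1^+&\le(1-c\alpha)V_1+K\alpha(V_2+V_3),\\
V_2^+&\le\tau'V_2+K\alpha\Sigma,\\
V_3^+&\le\tau'V_3+KV_2+K\alpha\Sigma.
\end{aligned}$$

Take $V=\lambda_1V_1+\lambda_2V_2+V_3$ with $\lambda_2=2K/(1-\tau')$ and $\lambda_1=2K(\lambda_2+1)/c$. For small $\alpha$ this gives $V^+\le(1-c\alpha/2)V$. The function $V$ is Lipschitz and vanishes where claimed.

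Finally, $\mathbf s'=\mathbf s-\mathbf s^\circ-vg$ satisfies

$$\gamma(\mathbf C-\mathbf I)\mathbf s'=\mathbf y-\nabla F(\mathbf x)+\nabla F(\mathbf 1x^*),\qquad \alpha u^\top\mathbf s'=-u^\top(\mathbf x-\mathbf 1x^*).$$

Both right sides are $O(V)$. Since $\ker(\mathbf C-\mathbf I)=\operatorname{span}(v)$ and $u^\top v>0$, (5) follows. ∎

*Proof of Lemma 3.* A nonzero polynomial of degree less than $t$ has fewer than $t$ roots. So any $t$ rows of $\mathbf A$, or of $\mathbf B$, are independent. The principal submatrices $\Gamma_A,\Gamma_B$ of $\mathbf A\mathbf A^\top,\mathbf B\mathbf B^\top$ on the absent anchors are therefore positive definite.

The first matrix of the lemma is block triangular with diagonal blocks $\mathbf I$ and $\Gamma_A$, so it is invertible.

At $\delta=0$, $\mathbf M$ is diagonal with entries $1$ and $0$. By first-order perturbation of a semisimple eigenvalue [18, Ch. II], its eigenvalues near zero are $\delta\lambda+o(\delta)$, where $\lambda$ ranges over the eigenvalues of the perturbation compressed to the kernel. That compression is $\Gamma_B\Gamma_A$, whose eigenvalues are positive. ∎

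### B. Proof of Theorem 1

Put $N_k=\|\mathbf x_k\|+\|\mathbf s_k\|$, so that $\|g_k\|\le KN_k$.

*Part (a).* Let $X=a+Y$ with $a$ constant, $\mathbb EY=0$, $\mathbb E\|Y\|\ge cN$ and $\mathbb E\|Y\|^2\le KN^2$. Then $\mathbb E\|X\|\ge\max\{\|a\|,\frac12\mathbb E\|Y\|\}$, and so $\mathbb E\|X\|^2\le K'(\mathbb E\|X\|)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|X\|\ge cN/4)\ge c'$.

The expected norm of a sum of independent centered terms is at least that of each term, and every agent has an outgoing link in both graphs. Applying the preceding fact to (2) and (4) gives

$$\mathbb E_k\|\mathbf x_{k+1}\|\ge cN_k,\quad \mathbb P_k(\|\mathbf x_{k+1}\|\ge cN_k)\ge c,\quad \mathbb P_k(\|g_{k+1}-g_k\|\ge c\|\mathbf x_k\|)\ge c.\tag{14}$$

By (4), $g_k$ is a martingale, so $\mathbb E\|g_k\|$ is nondecreasing. Suppose it is bounded. Then $g_k$ converges almost surely. The last two bounds in (14) give $\mathbf x_k\to0$ and then $N_k\to0$ in probability. Hence $\boldsymbol\epsilon_k\to0$ in probability, and the $\mathbf s$-update forces $\nabla F(\mathbf 0)=0$, a contradiction. So $\mathbb E\|g_k\|\to\infty$, and the first bound in (14) proves (a).

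*A two-step estimate.* From now on the noise is Gaussian, and $c,K$ do not depend on $\omega$. Given the past,

$$g_{k+1}=g_k+\varsigma_kY_k,\qquad Y_k\sim N(0,\mathbf I_p),\qquad c\omega\|\mathbf x_k\|\le\varsigma_k\le K\omega\|\mathbf x_k\|.$$

Moreover,

$$\text{some entry of }\mathbf x_{k+1}\text{ is Gaussian with standard deviation at least }c\omega N_k.\tag{15}$$

Almost surely $N_1>0$, using $\nabla F(\mathbf 0)\ne0$ if $N_0=0$. It follows that $g_k\ne0$ for $k\ge3$. Put $\theta_k=\varsigma_k/\|g_k\|$ and $\psi_q(\theta)=\mathbb E\|\mathrm e_1+\theta Y\|^q$, where $\mathrm e_1$ is a unit vector and $Y\sim N(0,\mathbf I_p)$. Then

$$\mathbb E_k\|g_{k+1}\|^q=\psi_q(\theta_k)\|g_k\|^q.\tag{16}$$

If $\theta_k\le1$, then for suitable $c,K$ each of the three inequalities

$$\|g_{k+1}\|\ge c\|g_k\|,\qquad \|g_{k+1}\|\le K\|g_k\|,\qquad \|\mathbf x_{k+1}\|\ge c\omega N_k$$

fails with conditional probability at most $1/6$. For the first, the density of $N(1,\theta^2)$ on $[-\frac12,\frac12]$ is bounded uniformly in $\theta$. The second is a Gaussian tail bound, and the third follows from (15). So there is an event $\mathcal A_k$ with

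$$\mathbb P_k(\mathcal A_k)\ge\tfrac12,\qquad c\le\frac{\|g_{k+1}\|}{\|g_k\|}\le K\ \text{ and }\ \theta_{k+1}\ge c\omega^2\ \text{ on }\mathcal A_k.\tag{17}$$

*Part (b).* For $q>2-p$, the distributional Laplacian of $\|z\|^q$ is $q(q+p-2)\|z\|^{q-2}$. By the heat equation, $\psi_q$ is strictly increasing if $q>\max\{0,2-p\}$ and strictly decreasing if $2-p<q<0$. Also $\psi_q(0)=1$. By (16),

$$\mathbb E_k\|g_{k+2}\|^q=\psi_q(\theta_k)\|g_k\|^q+\mathbb E_k\big[(\psi_q(\theta_{k+1})-1)\|g_{k+1}\|^q\big].$$

Use the first term when $\theta_k>1$, and (17) in the second term when $\theta_k\le1$. For some $\varepsilon>0$, the right side is at least $(1+\varepsilon)\|g_k\|^q$ in the increasing case and at most $(1-\varepsilon)\|g_k\|^q$ in the decreasing case.

For $q>0$, (15) gives $\mathbb E_k\Delta_{k+1}^q\ge c\omega^q\|g_k\|^q$. This proves the growth of the moments.

For $p\ge3$, take $q=-\frac12$. Now (15) gives $\mathbb E_k\Delta_{k+1}^{-1/2}\le K(\omega\|g_k\|)^{-1/2}$, so $\mathbb E_3\Delta_k^{-1/2}$ decays geometrically. Markov's inequality and the Borel–Cantelli lemma give almost sure exponential growth.

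*Part (c).* For $p=1$ and $0<q<1$, Taylor expansion and Gaussian tail bounds give $\psi_q(\theta)\le1-c\theta^2$ for small $\theta$. Let $\Phi_k=\max\{|g_k|,V_k\}$, where $V_k=V(\mathbf x_k,\mathbf s_k)$. By (5), $N_k\le K(\Phi_k+H)$.

Let $\Gamma$ be one plus the sum of the absolute values of the standard Gaussians used on the links in iterations $k$ and $k+1$. For $\omega\le1$ we always have $\Phi_{k+2}\le K\Gamma^2(\Phi_k+H)$.

Suppose $\Phi_k\ge H$, and let $\mathcal G=\{\Gamma\le\omega^{-1/2}\}$. Its complement contributes at most $K\omega^5\Phi_k^q$ to $\mathbb E_k\Phi_{k+2}^q$. On $\mathcal G$, Lemma 2 gives

$$V_{k+2}\le(\rho+K\sqrt\omega)\Phi_k,\qquad |g_{k+2}-g_k|\le K\sqrt\omega\,\Phi_k.$$

Let $\omega$ be small. If $|g_k|\le\frac{1+\rho}2\Phi_k$, then $\Phi_{k+2}\le\frac{3+\rho}4\Phi_k$ on $\mathcal G$.

Otherwise $\Phi_{k+2}=|g_{k+2}|$ on $\mathcal G$, and $\theta_k\le K\omega$. Define $\mathcal G'\supseteq\mathcal G$ in the same way using iteration $k$ only. On $\mathcal G'$ we have $\theta_{k+1}\le K\omega$, and $\mathbb P_k(\mathcal A_k\cap\mathcal G')\ge\frac14$. By (16) and (17),

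$$\mathbb E_k\big[\Phi_{k+2}^q\mathbb 1_{\mathcal G}\big]\le\mathbb E_k\big[(1-c\theta_{k+1}^2)|g_{k+1}|^q\mathbb 1_{\mathcal G'}\big]\le(1-c\omega^4)|g_k|^q.$$

Including the case $\Phi_k<H$, we obtain for small $\omega$

$$\mathbb E_k\Phi_{k+2}^q\le(1-c\omega^4)\Phi_k^q+KH^q.$$

Since $\Delta_k\le K\Phi_k$, this proves (c). ∎
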